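# How Long Must Preprocessing Last? A Logarithmic Threshold for Two Phase Muon Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Yang, Huang and Li (2026) train a one-layer Transformer with Muon by taking $T$ preprocessing steps on the output matrix and then training attention with that matrix frozen. For $N$ samples, their convergence proof takes $T$ of order $N^2$ and assumes that the correct token is a most frequent token of its context. We ask how large $T$ has to be. For a fixed vocabulary size and context length, the worst case answer is $\Theta(\log^2N)$. A logit gap of order $\log N$ gives convergence to the optimal loss and spectral margin, with no frequency assumption. If the gap is below $\log N-O(1)$, Muon can abandon a rare training context forever. For a rare context with two distinct tokens, we locate this transition at $\log N+(\kappa-1+o(1))\log\log N$, where $\kappa>1$ is read off the spectral hard margin solution of the remaining data. When all contexts have at most two distinct tokens, Muon still has a threshold, whereas gradient descent has none.

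## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum (Jordan et al., 2024). Wu et al. (2026) analyze it for next-token prediction under the two phase procedure of Huang et al. (2024). Phase I trains the output matrix on single tokens and produces a logit gap $\Delta_T\asymp\sqrt T$. Phase II freezes this matrix and trains attention.

Their two main theorems leave the role of $T$ unclear. Phase I reaches its optimal direction in one step, and later steps only rescale the matrix. Yet the proof for Phase II, with $N$ samples and $K$ tokens, requires
$$\Delta_T\ge 2N(K-1)\log K$$
and an attention step size below $e^{-\Delta_T}$. It also requires that no token of a context occur more often than the correct one. This leads to the following question:

*How confident must the frozen output layer be for attention to learn every training context?*

**Contributions.**

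- We prove that $\Delta_T\ge C\log N$ suffices, with a step size of order $1/\Delta_T$ and no condition on token counts. The whole training set can then be fitted in $O(\log^2N)$ iterations of each phase. The constant depends only on the vocabulary size and context length, but it is not explicit.
- We prove that the logarithm is necessary, even under all data assumptions of Wu et al. With a smaller gap, Muon can converge from zero initialization to a wrong prediction on a training sample. For a rare context with two distinct tokens, we determine the first two terms of the threshold.
- We show that the threshold depends on the optimizer. When contexts have at most two distinct tokens, Muon needs $\Delta_T=(1+o(1))\log N$ in the worst case, whereas gradient descent succeeds after one preprocessing step.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\partial_V$ for the derivative in the matrix direction $V$.

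**Next-token prediction.** The vocabulary $\mathcal V\subset\mathbb R^d$ consists of $K\ge2$ orthonormal tokens, and a bijection $h:\mathcal V\to[K]$ assigns their target labels. The dataset has $N\ge2$ samples, counted with repetition. Sample $n$ has a context of length at most $L$, whose last token $q_n$ is the query. Its target label is $h(x_n^\star)$, and $x_n^\star$ is called its correct token. Token $x$ occurs $c_{n,x}$ times in the context.

A sample is *nontrivial* if its context has at least two distinct tokens. We assume that such a sample exists.

**Architecture and loss.** For a context $X$ with query $q$, the model outputs $\operatorname{softmax}(W_1X\operatorname{softmax}(X^\top Wq))$. Phase I runs Muon on $W_1$ from zero, on the $K$ equally weighted single token samples, with step sizes $\eta_{1,0}(k+1)^{-1/2}$. By Theorem 1 of Wu et al. (2026), after $T$ steps,
$$(e_{h(x)}-e_v)^\top W_{1,T}x=\Delta_T:=\eta_{1,0}\sum_{k=1}^Tk^{-1/2}\qquad(x\in\mathcal V,\ v\ne h(x)).$$
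In particular, $\Delta_T=2\eta_{1,0}\sqrt T+O(1)$. The attention on token $x$ and the probability of label $h(x)$ are therefore
$$a_{n,x}(W)=\frac{c_{n,x}e^{x^\top Wq_n}}{\sum_zc_{n,z}e^{z^\top Wq_n}},\qquad p_{n,x}(W)=\frac{e^{\Delta_Ta_{n,x}(W)}}{\sum_{z\in\mathcal V}e^{\Delta_Ta_{n,z}(W)}}.$$
The sample loss is $\ell_n=-\log p_{n,x_n^\star}$, and the training loss is $\mathcal L_T=N^{-1}\sum_n\ell_n$. Full attention on the correct token gives the smallest possible sample loss,
$$\ell_T^\star=\log\big(1+(K-1)e^{-\Delta_T}\big).$$

**Algorithm.** Phase II starts from $W_0=M_{-1}=0$ and iterates
$$M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L_T(W_t),\qquad W_{t+1}=W_t-\eta_tD_t.$$
Here $\beta\in[0,1)$, $\eta_t=\eta_0(t+1)^{-1/2}$, and $D_t$ is the compact polar factor of $M_t$, with $D_t=0$ if $M_t=0$.

## 3 Main Results

We state the assumptions, then the sufficient and the necessary amount of preprocessing, and finally the comparison with gradient descent.

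**Assumption 1.** Every context contains its correct token.

Write $u\to_qv$ if some sample with query $q$ has correct token $u$ and contains $v\ne u$. Define the margin and its spectral optimum by
$$\rho_2(W)=\min_{u\to_qv}(u-v)^\top Wq,\qquad\gamma_2=\max_{\|W\|\le1}\rho_2(W).$$

**Assumption 2.** The data are separable, that is, $\gamma_2>0$.

The *spectral hard margin problem* is to minimize $\|W\|$ subject to $\rho_2(W)\ge1$.

Wu et al. impose two further conditions. The *count condition* says that $c_{n,x_n^\star}\ge c_{n,x}$ for all $n,x$. The *prefix condition* says that each proper prefix of a context, with the token following it as target, is also a sample. We do not assume either condition, and one of our examples of failure satisfies both.

Throughout, the Muon step size satisfies
$$0<\eta_0\le\frac{1-\beta}{C\Delta_T},\tag{1}$$
where $C$ is the constant of the theorem in question.

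### 3.1 Long Preprocessing: Convergence without the Count Condition

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is $C=C(K,L)$ such that the following statements hold whenever $\Delta_T\ge C\log N$ and (1) is satisfied.*

**(i) Training loss.** *If $\eta_0\sqrt t\ge C$, then every training target has probability at least $1/2$ at $W_t$, and*
$$0<\mathcal L_T(W_t)-\ell_T^\star\le N^C\,t\,e^{-\gamma_2\eta_0\sqrt t}.$$

**(ii) Normalized spectral margin.** *For every $t\ge1$, we have $W_t\ne0$ and*
$$0\le\gamma_2-\rho_2\Big(\frac{W_t}{\|W_t\|}\Big)\le\frac{C\log(Nt)}{\eta_0\sqrt t}.$$

*If no context has more than two distinct tokens, then for each $\xi\in(0,1]$ the condition on $\Delta_T$ can be replaced by $\Delta_T\ge(1+\xi)\log N+C$, with $C=C(K,L,\xi)$.*

The theorem is uniform over the multiplicities of the samples. Taking $\Delta_T\asymp\log N$ and $\eta_0\asymp1/\log N$ fits all samples in $O(\log^2N)$ iterations of each phase.

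### 3.2 Short Preprocessing: Abandonment of a Rare Context

Fix a finite set $\mathcal B$ of *base* samples, at least one of them nontrivial, and one further sample $e$, the *exception*. Suppose that together they satisfy Assumptions 1 and 2. Let $q$ and $c$ be the query and the correct token of $e$. Suppose that the context of $e$ contains a token $y\ne c$ with two properties.

- **(E1)** The relation $y\to_qx$ holds in $\mathcal B$ for every token $x\notin\{c,y\}$ of this context.
- **(E2)** There is $\kappa>1$ such that $(y-c)^\top W^\star q=\kappa$ for every solution $W^\star$ of the spectral hard margin problem of $\mathcal B$.

Fix $\mu\in(0,1)$. We consider datasets of $N$ samples from $\mathcal B\cup\{e\}$ in which $e$ occurs once and each base sample occurs at least $\mu N$ times. We say that Muon *abandons* $e$ if
$$a_{e,y}(W_t)\to1\qquad\text{and}\qquad\mathcal L_T(W_t)\to\ell_T^\star+\Delta_T/N.$$

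**Theorem 2.** *In this setting, suppose that (1) holds. The constants below depend only on $K,\mathcal B,e,\mu$ and, in (ii), on $\xi$.*

**(i) Abandonment.** *If $C\le\Delta_T\le\log N-C$, then Muon abandons $e$.*

**(ii) Sharp threshold.** *Suppose that $c$ and $y$ are the only tokens in the context of $e$. Let $\xi>0$ and $N\ge C$. Muon abandons $e$ if*
$$C\le\Delta_T\le\log N+(\kappa-1-\xi)\log\log N.$$
*In contrast, $\mathcal L_T(W_t)\to\ell_T^\star$ and $\rho_2(W_t/\|W_t\|)\to\gamma_2$ if*
$$\Delta_T\ge\log N+(\kappa-1+\xi)\log\log N.$$

The formula in (ii) has a simple interpretation. When the base margin is $\rho$, the gradient of the exception has size about $\Delta_Te^{-\kappa\rho}/N$. The base gradient falls very quickly until $\rho\approx\log\Delta_T$, where it has size about $e^{-\Delta_T}$. After that it decays only like $e^{-\rho}$. Since $\kappa>1$, the exception must become comparable by that time or it never will.

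Let $T^\star(N)$ be the least integer with the following property: for every dataset of size $N$ satisfying Assumptions 1 and 2, every $T\ge T^\star(N)$, and all sufficiently small $\eta_0$, the loss converges to $\ell_T^\star$.

**Corollary 1.** *Fix $\eta_{1,0}$, $\beta$ and $K,L\ge5$. Then $T^\star(N)=\Theta(\log^2N)$. This remains true if the count and prefix conditions are imposed. If instead $K\ge9$ and contexts are restricted to at most two distinct tokens, then*
$$T^\star(N)=(1+o(1))\Big(\frac{\log N}{2\eta_{1,0}}\Big)^2.$$

**Remark 1.** The gap $\Delta_T=\log N$ corresponds to $\ell_T^\star\asymp1/N$. In the worst case, preprocessing must therefore continue until its loss is comparable to the weight of one sample.

**Comparison with gradient descent.** In the last setting of Corollary 1, the threshold disappears if Phase II uses gradient descent.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and no context has more than two distinct tokens. For every $T\ge1$, gradient descent on $\mathcal L_T$ from zero, with any sufficiently small constant step size, has loss converging to $\ell_T^\star$.*

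## 4 Examples

We verify (E1) and (E2) in two cases. In each, the base includes all single token samples, and the vocabulary can be enlarged by tokens that occur only in such samples.

**Example 1: count and prefix conditions hold.** Number five tokens $0,\dots,4$, and let the target of $j$ be $j+1$ modulo $5$. Take all contexts $[i,i+1,\dots,j]$ with $0\le i\le j\le4$. The correct token is $j$ if $j<4$, and $i$ if $j=4$. Assumptions 1 and 2 and both further conditions hold. The exception is $[0,1,2,3,4]$, with $c=0$ and $y=1$. The base context $[1,2,3,4]$ gives (E1).

The base constraints on the column $w$ of query $4$ reduce to $w_i-w_{i+1}\ge1$ for $i=1,2,3$. Their unique shortest solution is
$$w=(0,\tfrac32,\tfrac12,-\tfrac12,-\tfrac32),\qquad\|w\|_2=\sqrt5.$$
For queries $j=1,2,3$, take the columns $e_j+\alpha_je_4$ with $\alpha=(1,\frac13,-\frac13)$, and take zero for query $0$. These columns are feasible and orthogonal to $w$. The Gram matrix $I+\alpha\alpha^\top$ of the three nonzero ones has norm $20/9<5$. Hence the optimal spectral norm is $\sqrt5$, and every solution has $w$ as its last column. Thus $\kappa=3/2$.

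**Example 2: contexts of length two.** Take nine tokens $x_i^+,x_i^-,q_i$ with $i\in[3]$. For $(i,j)\ne(3,3)$, the base contains $[x_i^+,q_j]$ with correct token $x_i^+$ and $[x_i^-,q_j]$ with correct token $q_j$. The exception is $[x_3^+,q_3]$, with $c=x_3^+$ and $y=q_3$. These data satisfy Assumptions 1 and 2 and the count condition, but not the prefix condition. Property (E1) is vacuous.

For $W$ feasible for the base, let $B_{ij}=\frac12(x_i^+-x_i^-)^\top Wq_j$. Then $B_{ij}\ge1$ for $(i,j)\ne(3,3)$. With $u=(1,1,1)/\sqrt3$ and $v=(1,1,0)/\sqrt2$,
$$\|W\|\ge\sqrt2\,\|B\|\ge\sqrt2\,u^\top Bv\ge\sqrt{12}.$$
Equality is attained by $W=\sum_{i,j}B_{ij}(x_i^+-x_i^-)q_j^\top$ with $B_{33}=-2$ and all other $B_{ij}=1$. This is a minimal norm completion in the sense of Parrott (1978).

For any solution, equality forces $B^\top u=\sqrt6\,v$, so the third column of $B$ sums to zero. Its first two entries are at least $1$ and its norm is at most $\sqrt6$, so it equals $(1,1,-2)$. These components already give $Wq_3$ norm $\sqrt{12}$. Hence $Wq_3=\sum_iB_{i3}(x_i^+-x_i^-)$, and $\kappa=2$.

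On this dataset, Muon's threshold is $\Delta_T=\log N+(1+o(1))\log\log N$, while gradient descent succeeds for every $T\ge1$.

## 5 Related Work

**Transformers and NTP.** The closest work is Wu et al. (2026), from which we take the model, the Phase I formula, and the geometrically weighted test matrix used in Lemma A.2. Huang et al. (2024) treat normalized gradient descent. They assume the count condition and that no token both wins and loses a comparison under the same query. Li et al. (2024) prove global convergence for a convex log loss without the outer softmax, and show that local convergence can occur in more general settings. Locally optimal attention directions were identified by Tarzanagh et al. (2023).

**Muon.** Fan et al. (2025) prove spectral margin convergence for linear classifiers. Our momentum estimate follows the approach used there, in Zhang et al. (2024), and in Wu et al. (2026). Wang et al. (2025) prove that Muon learns rare and frequent classes evenly in an associative memory model. Theorems 2 and 3 show that this advantage need not extend to attention. Dragutinović et al. (2026) study a different drawback of Muon, the loss of simplicity bias.

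**Lengths of descent curves.** Bounding a descent curve through points of smallest gradient on each level set is known as the talweg method (Kurdyka, 1998; Bolte et al., 2010; D'Acunto and Kurdyka, 2021). Its usual bounds grow with the radius of the region containing the curve. We prove a one-sided estimate for softmax attention that removes this dependence.

*In comparison,* the earlier results for two phase training are sufficient conditions. To our knowledge, Theorem 1 is the first without the count condition, and Theorem 2 is the first to show that the length of preprocessing can decide whether attention converges to the correct tokens.

## 6 Conclusion and Future Work

For fixed $K$ and $L$, two phase Muon training needs $\Theta(\log^2N)$ preprocessing steps in the worst case, and the count condition can be dropped.

Three questions remain. The constant $C(K,L)$ comes from a finiteness theorem and may be very large, so the explicit bound of Wu et al. may be better for datasets with little repetition. We determine the leading constant of $T^\star$ only for contexts with at most two distinct tokens. Finally, we do not know whether step sizes larger than (1) can prevent abandonment.

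## References

- J. Bolte, A. Daniilidis, O. Ley, L. Mazet (2010). Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362.
- D. D'Acunto, K. Kurdyka (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127.
- S. Dragutinović, Y. Zhang, R. Ranganath (2026). To use or not to use Muon: how simplicity bias in optimizers matters. arXiv:2603.00742.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- C. Fan, M. Schmidt, C. Thrampoulidis (2025). Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS.*
- R. Huang, Y. Liang, J. Yang (2024). Non-asymptotic convergence of training Transformers for next-token prediction. arXiv:2409.17335.
- K. Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks. Blog post.
- K. Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
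- Y. Li, Y. Huang, M. E. Ildiz, A. S. Rawat, S. Oymak (2024). Mechanics of next token prediction with self-attention. arXiv:2403.08081.
- S. Parrott (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.* 30.
- D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak (2023). Max-margin token selection in attention mechanism. arXiv:2306.13596.
- S. Wang et al. (2025). Muon outperforms Adam in tail-end associative memory learning. arXiv:2509.26030.
- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- S. Wu, Y. Yang, G. Huang, S. Li (2026). Theoretical analysis of Muon on Transformers for next-token prediction. arXiv:2611.04465.
- C. Zhang, D. Zou, Y. Cao (2024). The implicit bias of Adam on separable data. *NeurIPS.*

## Appendix A. Proofs of the main results

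All gradients lie in the span of the matrices $xq^\top$ with $x,q\in\mathcal V$, and polar factors commute with isometric embeddings. Projecting onto this span preserves margins and does not increase the norm. We may therefore take $d=K$, with the tokens as the standard basis. Write $\Delta=\Delta_T$ and $\ell^\star=\ell_T^\star$. Outside Section A.3, we assume $\Delta\ge1$.

### A.1 Long preprocessing: proof of Theorem 1

**Proof overview.** We interpolate the iterates to an approximate steepest descent path. The main step shows that this path fits every sample within a length that is independent of $N$ and $\Delta$. The reason is that widening an already large score gap can lower the loss only slightly. Once all samples are fitted, the quantity $\log(\text{loss}/\ell^\star)$ contracts at the maximum margin rate.

A *family* is a weighted loss $F=\sum_n\pi_n\ell_n$ over nontrivial samples that jointly satisfy Assumptions 1 and 2, with
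$$\sum_n\pi_n=1,\qquad\pi_n\ge1/P,\qquad P\ge2.$$
Write $\rho$ and $\gamma$ for its margin and optimal spectral margin, and put $\theta=(\log2)/P$. Trivial samples have constant loss $\ell^\star$, and Muon is unchanged when the loss is rescaled. Thus Phase II is Muon on a family with $P=N$.

In this section, constants depend only on $K$, $L$ and a fixed $\xi\in(0,1]$. There are finitely many possible sets of distinct samples, so $\gamma\ge1/C$.

#### Attention loss and gradient bounds

For one nontrivial sample, drop the index $n$ and call the correct token $c$. Put
$$s=1-a_c,\qquad\sigma=1-\max_xa_x,\qquad\omega=\Delta(1-p_c)\sigma,\qquad H=\Delta\sum_{z\ne c}p_z(s+a_z).$$
Then $0<\omega\le\Delta(1-p_c)s\le H\le2\Delta(1-p_c)s$. For a family, put
$$\Omega=\sum_n\pi_n\omega_n,\qquad Q=\sum_n\pi_n(1-p_{n,x_n^\star}),$$
so that $\Omega\le\Delta Q$.

For a direction $V$, let $v_x=x^\top Vq$ and $\bar v=\sum_xa_xv_x$. Then $\partial_Va_x=a_x(v_x-\bar v)$ and
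$$-\partial_V\ell=\Delta\sum_{z\ne c}p_z\big[a_c(v_c-\bar v)-a_z(v_z-\bar v)\big].\tag{A.1}$$

**Lemma A.1.** *Every nontrivial sample satisfies:*

1. $\ell^\star<\ell\le\ell^\star+\Delta s$;
2. $e^{-\ell}\Delta s\le\log(\ell/\ell^\star)\le2\Delta s$;
3. $H\ge e^{-(\ell-\ell^\star)}\,\ell\log(\ell/\ell^\star)$;
4. *if $\ell\le\log2$, then $\ell-\ell^\star\le2Ks$.*

*Proof.* For $z\ne c$, let $k_z=\Delta(s+a_z)\in[\Delta s,2\Delta s]$. Put
$$u=e^\ell-1=e^{-\Delta}\sum_{z\ne c}e^{k_z},\qquad u^\star=e^{\ell^\star}-1=(K-1)e^{-\Delta}.$$
Then $\Delta s\le\log(u/u^\star)\le2\Delta s$, so $\ell>\ell^\star$. The convex function $\log\sum_ze^{\Delta a_z}$ is at most its value $\Delta+\ell^\star$ at the vertices of the simplex. Subtracting $\Delta a_c$ proves part 1.

We have
$$\frac{d\log\ell}{d\log u}=\phi(\ell):=\frac{1-e^{-\ell}}{\ell}=\int_0^1e^{-r\ell}\,dr.$$
This function is decreasing and lies in $[e^{-\ell},1]$. Therefore
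$$e^{-\ell}\log(u/u^\star)\le\log(\ell/\ell^\star)\le\phi(\ell^\star)\log(u/u^\star),$$
which proves part 2.

Jensen's inequality for $r\log r$ gives
$$H=\frac{e^{-\Delta}}{1+u}\sum_{z\ne c}k_ze^{k_z}\ge\frac{u}{1+u}\log\frac u{u^\star}=\ell\,\phi(\ell)\log\frac u{u^\star}.$$
Since $\phi(\ell)\ge e^{-(\ell-\ell^\star)}\phi(\ell^\star)$, part 3 follows.

If $s\le1/4$, then
$$\ell-\ell^\star\le u-u^\star\le u^\star(e^{2\Delta s}-1)\le2K\Delta e^{-\Delta/2}s\le2Ks.$$
If $s>1/4$ and $\ell\le\log2$, then $\ell\le4s\le2Ks$. ∎

**Lemma A.2.**

1. *There is $C_0>0$ such that every family satisfies*
$$\|\nabla F(W)\|_*\ge e^{-C_0(1+\|W\|)}\max\{\Delta Q(W),F(W)\}.$$
2. *Suppose that $v_c-v_x\ge\gamma>0$ for every token $x\ne c$ of a context. If $a_c=\max_xa_x$, or if the context has exactly two distinct tokens, then*
$$-\partial_V\ell\ge\gamma a_cH\ge\gamma\omega/K.$$

*Proof.* Every token present in a context has attention at least $1/\Lambda$, where $\Lambda=Le^{2\|W\|}\ge2$. By separability, there are ranks $r_q(x)\in\{0,\dots,K-1\}$ with $r_q(u)>r_q(v)$ whenever $u\to_qv$. Define $V$ by $x^\top Vq=\Lambda^{r_q(x)}$.

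For a token $z\ne c$ of the context, $v_z\le v_c/\Lambda\le a_cv_c\le\bar v$. Also $v_c-v_z\ge1$, so $v_c-\bar v\ge s$. By (A.1),
$$-\partial_V\ell\ge\Delta(1-p_c)a_cs\ge\Lambda^{-2}\Delta(1-p_c).$$
Since $\|V\|\le K\Lambda^{K-1}$, duality gives the bound involving $\Delta Q$. Finally,
$$\ell\le(1+\ell)(1-e^{-\ell})\le(1+\log K+\Delta)(1-p_c),$$
so $F\le C\Delta Q$. This proves part 1.

For part 2, the bracket in (A.1) equals
$$(a_c-a_z)(v_c-\bar v)+a_z(v_c-v_z).$$
If $a_c$ is maximal, this is at least $\gamma[(a_c-a_z)s+a_z]=\gamma a_c(s+a_z)$. If the context has only the tokens $c$ and $x$, the same calculation is an identity:
$$-\partial_V\ell=(v_c-v_x)\,a_cH.\tag{A.2}$$
In both cases $a_cs\ge\sigma/K$, which gives the last inequality. ∎

#### Momentum estimates

Let $S_t=\sum_{r<t}\eta_r$. For $\tau\in[S_t,S_{t+1})$, define
$$W(\tau)=W_t-(\tau-S_t)D_t,\qquad\varepsilon(\tau)=\frac{700\Delta\eta_t}{1-\beta}.$$

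**Lemma A.3.** *For every nontrivial sample, $\|\nabla\ell\|_*\le4\omega$, and $\log\omega$ is $6\Delta$-Lipschitz in the spectral norm. Suppose that Muon is run on a family $F$ and $\varepsilon(0)\le1$. Then $\widehat M_t=M_t/(1-\beta^{t+1})$ satisfies*
$$\|\widehat M_t-\nabla F(W(\tau))\|_*\le\tfrac12\varepsilon(\tau)\,\Omega(W(\tau))\qquad(S_t\le\tau<S_{t+1}).$$

*Proof.* Let $\|V\|,\|V'\|\le1$. Then $|\partial_Va_x|\le2a_x$, and
$$\partial_{V'}\partial_Va_x=a_x\big[(v_x-\bar v)(v'_x-\bar v')-\operatorname{Cov}_a(v,v')\big]$$
has modulus at most $5a_x$. Both derivative vectors have coordinate sum zero. Expressing the coordinate where $a$ is largest through the others shows that their $\ell_1$ norms are at most $4\sigma$ and $10\sigma$.

Moreover, $\|p-e_c\|_\infty=1-p_c$, and every vector $w$ satisfies
$$\operatorname{Var}_p(w)\le\sum_{z\ne c}p_z(w_z-w_c)^2\le(1-p_c)\|w\|_1^2.$$
Hence $|\partial_V\ell|=\Delta|\langle p-e_c,\partial_Va\rangle|\le4\omega$, and
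$$|\partial_{V'}\partial_V\ell|=\big|\Delta\langle p-e_c,\partial_{V'}\partial_Va\rangle+\Delta^2\operatorname{Cov}_p(\partial_Va,\partial_{V'}a)\big|\le26\Delta\omega.$$
Each $\log p_z$ is $4\Delta$-Lipschitz, and $\log a_x$ is $2$-Lipschitz for each token present. Sums and minima of the underlying positive functions preserve these bounds, so $\log\omega$ is $6\Delta$-Lipschitz.

For $0\le r\le t$,
$$\|W_{t-r}-W(\tau)\|\le2\eta_0(\sqrt{t+1}-\sqrt{t-r})\le2(r+1)\eta_t.$$
Put $\zeta=e^{12\Delta\eta_0}\le1+(1-\beta)/2$. Integrating the Hessian bound along a segment gives
$$\|\nabla F(W_{t-r})-\nabla F(W(\tau))\|_*\le52\Delta\eta_t(r+1)\zeta^{r+1}\,\Omega(W(\tau)).$$
The matrix $\widehat M_t$ is the mean of $\nabla F(W_{t-r})$ when $r$ has the geometric law $(1-\beta)\beta^r$ conditioned on $r\le t$. Removing the conditioning can only increase the mean of $(r+1)\zeta^{r+1}$. That mean is therefore at most
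$$\frac{(1-\beta)\zeta}{(1-\beta\zeta)^2}\le\frac6{1-\beta}.$$
Since $52\cdot6\le350$, the claim follows. ∎

Since $\langle\widehat M_t,D_t\rangle=\|\widehat M_t\|_*$ and $\|D_t\|\le1$, every matrix $G$ satisfies
$$\langle G,D_t\rangle\ge\|G\|_*-2\|\widehat M_t-G\|_*.\tag{A.3}$$

Call a piecewise linear, $1$-Lipschitz path starting at zero a *descent path for $F$ with tolerance $\epsilon(\tau)\ge0$* if its right derivatives satisfy
$$-\frac{d}{d\tau}F(W(\tau))\ge\|\nabla F\|_*-\epsilon(\tau)\,\Omega.$$
By Lemma A.3 and (A.3), the Muon path is a descent path with tolerance $\varepsilon$.

#### Fitting all samples within bounded length

Sort the entries of column $q$ of $W$ in decreasing order, breaking ties by a fixed rule. For $i<K$, let $U_{q,i}$ consist of the first $i$ tokens, and let $\delta_{q,i}$ be the difference between entries $i$ and $i+1$. The direction that widens this gap is
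$$Z_{q,i}=\sum_{x\in U_{q,i}}xq^\top.$$
Put $\delta_0=\log(8KL/\xi)$. We use the following condition:
$$\Delta\ge C\log P,\quad\text{or all contexts have two distinct tokens and }\Delta\ge(1+\xi)\log P+C.\tag{A.4}$$

**Lemma A.4.** *For every $\iota>0$, there is $C$, which may also depend on $\iota$, such that (A.4) implies the following. If $F(W)\ge\theta$ and $\delta_{q,i}\ge\delta_0$, then*
$$-\iota\Delta Q\le\partial_{Z_{q,i}}F\le3KLe^{-\delta_{q,i}}F.$$

*Proof.* Drop the indices $q,i$. A sample contributes only if it has query $q$ and its context meets both $U$ and the complement. For such a sample,
$$\nu:=\sum_{x\notin U}a_x\le Le^{-\delta}\le\frac{\xi}{8K},\qquad\partial_Za_x=\nu a_x-a_x\mathbf 1_{x\notin U}.$$
Let $\operatorname{Ent}(p)=\sum_zp_z\log(1/p_z)$. Since $\Delta\sum_zp_z(a_z-a_c)=\ell-\operatorname{Ent}(p)$, we obtain
$$\partial_Z\ell=\nu\big(\ell-\operatorname{Ent}(p)\big)-\Delta\sum_{z\notin U}p_za_z+\Delta a_c\mathbf 1_{c\notin U}.$$
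For $z\notin U$, we have $\log(1/p_z)\ge\Delta(\max_xa_x-a_z)\ge\Delta/(2K)$. Thus $\Delta a_z\le2K\nu\log(1/p_z)$, and
$$-3K\nu\operatorname{Ent}(p)\le\partial_Z\ell\le3K\nu\,\ell.\tag{A.5}$$
Averaging proves the upper bound.

For the lower bound, first note that
$$F\ge\theta\quad\Longrightarrow\quad Q\ge1/(2P).\tag{A.6}$$
This is immediate if some $\ell_n\ge\log2$. Otherwise it follows from $1-e^{-\ell}\ge\ell/(2\log2)$ on $[0,\log2]$.

Fano's inequality gives $\operatorname{Ent}(p)\le(1-p_c)\log\frac{eK}{1-p_c}$. By (A.5), concavity and (A.6),
$$\partial_ZF\ge-Q\log(eK/Q)\ge-Q\log(2eKP).$$
This is at least $-\iota\Delta Q$ under the first alternative of (A.4), for large $C$.

Under the second alternative, (A.2) gives $\partial_Z\ell\ge0$ if $c\notin U$. If $c\in U$, then $s=\nu$, and (A.2) gives
$$-\partial_Z\ell\le2\Delta(1-p_c)\le2K\Delta e^{-\Delta(1-2\nu)}\le2K\Delta e^{-C/2}/P.$$
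Here we used $(1+\xi)(1-2\nu)\ge1$. By (A.6), $\partial_ZF\ge-4Ke^{-C/2}\Delta Q$. ∎

The next lemma uses sets and maps definable in the ordered real field with the exponential function. This structure is o-minimal (Wilkie, 1996). We need three standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** A definable function of one variable is $C^1$ outside a finite set.
- **(O3)** For a definable family of subsets of $\mathbb R$, there is $m$ such that each member is a union of at most $m$ points and intervals.

**Lemma A.5.** *There are constants $R$ and $C$ such that, under (A.4), every descent path on $[0,R]$ with tolerance at most $1/C$ has strictly decreasing loss and satisfies $F(W(R))\le\theta$.*

*Proof.* Merge repeated samples and fix the set of distinct samples, for which there are finitely many choices. For now, treat $\pi$, $\Delta$ and $R\ge1$ as parameters.

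*Step 1: a curve of smallest gradients.* For each value $r$ of $F$ on the ball $\|W\|\le R$, choose $\Gamma(r)$ minimizing $\|\nabla F\|_*$ on the compact set $\{\|W\|\le R,\ F(W)=r\}$. Call the minimum $g(r)$. It is positive by Lemma A.2. The loss and both norms are definable, so by (O1) we can choose $\Gamma$ definably in $(\pi,\Delta,R,r)$.

By (O2) and (O3), after finitely many points are removed, the range of $r$ splits into a uniformly bounded number of open intervals on which $\Gamma$ is $C^1$ and the order in each column is constant. Adding a constant to a column does not change $F$. Differentiating $F(\Gamma(r))=r$ on such an interval therefore gives
$$1=\sum_{q,i}\delta_{q,i}'(r)\,b_{q,i}(r),\qquad b_{q,i}(r):=\partial_{Z_{q,i}}F(\Gamma(r)).$$
The sum has fewer than $K^2$ terms. Apply (O3) again to subdivide. We obtain at most $m$ intervals, where $m$ is independent of $(\pi,\Delta,R)$, such that on each of them one fixed pair $(q,i)$ satisfies
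$$\delta'b\ge K^{-2},\tag{A.7}$$
and either $\delta\le\delta_0$ throughout or $\delta>\delta_0$ throughout. By continuity, $\delta'$ has constant sign there. Intersect these intervals with $(\theta,\infty)$.

*Step 2: an integral bound independent of $R$.* Require (A.4) with the constant of Lemma A.4 for $\iota=e^{-C_0(1+R)}/R$. Let $(r_0,r_1)$ be one of the intervals. We claim that, if $\zeta\in(0,1]$ and $r_2:=r_1e^{-\zeta}>r_0$, then
$$\int_{r_0}^{r_2}\frac{dr}{g(r)}\le C_1\big(1+\log(1/\zeta)\big),\tag{A.8}$$
where $C_1$ does not depend on $R$. Since $|b|\le\|Z\|g\le Kg$, (A.7) gives $1/g\le K^3|\delta'|$. There are three cases.

- If $\delta\le\delta_0$, monotonicity of $\delta$ bounds the integral by $K^3\delta_0$.
- If $\delta>\delta_0$ and $\delta'<0$, then $b<0$. Lemmas A.4 and A.2 give $|b|\le\iota\Delta Q\le g/R$, so $1/g\le K^2|\delta'|/R$. Since $0\le\delta\le2R$, the integral is at most $2K^2$.
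- If $\delta>\delta_0$ and $\delta'>0$, then Lemma A.4 and (A.7) give $e^{-\delta}\delta'\ge1/(3K^3Lr)$. Integration over $(r_2,r_1)$ yields $e^{-\delta(r_2)}\ge\zeta/(3K^3L)$. The integral in (A.8) is thus at most $K^3\delta(r_2)\le K^3\log(3K^3L/\zeta)$.

*Step 3: following the path.* Require the tolerance to be at most $\frac12e^{-C_0(1+R)}$, and put $f(\tau)=F(W(\tau))$. Since $\|W(\tau)\|\le\tau$ and $\Omega\le\Delta Q$, Lemma A.2 gives, on $[0,R)$,
$$-f'\ge\tfrac12\|\nabla F\|_*\ge\tfrac12\max\big\{g(f),\ e^{-C_0(1+\tau)}f\big\}.\tag{A.9}$$
In particular, $f$ is strictly decreasing.

Suppose that $f(R)>\theta$. Then $[0,R]$ splits into at most $m$ consecutive time intervals, in the interior of each of which $f$ stays in one interval $(r_0,r_1)$. Let $[\tau_0,\tau_1]$ be one of them, with $\tau_1>\tau_0+1$. The second bound in (A.9) gives
$$f(\tau_0+1)\le r_1e^{-\zeta},\qquad\zeta=\tfrac12e^{-C_0(2+\tau_0)}.$$
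The first bound in (A.9), together with (A.8), then gives
$$\tau_1-\tau_0-1\le2C_1\big(1+\log(1/\zeta)\big).$$
Thus every time interval, including those of length at most one, satisfies $1+\tau_1\le C_2(1+\tau_0)$ for a constant $C_2\ge2$ independent of $R$. It follows that $1+R\le C_2^m$.

Neither $m$ nor $C_2$ depends on $R$. We may therefore choose $R=C_2^m$, and then choose $C$ to meet the requirements of Steps 2 and 3. This gives a contradiction. ∎

#### Loss decay and margin growth

**Lemma A.6.** *Suppose that a descent path has tolerance $\epsilon\le\gamma/(2K)$ and $F(W(\tau_0))\le\theta$. Then $F$ is strictly decreasing after $\tau_0$, and for $\tau\ge\tau_0$,*
$$\max\big\{F(W(\tau))-\ell^\star,\ e^{-\rho(W(\tau))}\big\}\le P^C\exp\Big(-\gamma(\tau-\tau_0)+\int_{\tau_0}^\tau\epsilon\Big).$$

*Proof.* If $F\le\theta$, then every sample has $\ell\le\log2$. Hence $p_c\ge1/2$ and $a_c=\max_xa_x\ge1/K$. Apply Lemma A.2(2) to a maximum margin matrix of norm one. Since $\omega\le H$,
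$$-F'\ge\sum_n\pi_n\big(\gamma(1-s_n)-\epsilon\big)H_n>0.$$
The path therefore stays in $\{F\le\theta\}$.

Put $Y=\log(F/\ell^\star)$ and $\hat s=\max_ns_n$. Lemma A.1(3) and Jensen's inequality give
$$-Y'\ge\chi Y,\qquad\chi:=\min_n\big(\gamma(1-s_n)-\epsilon\big)e^{-(\ell_n-\ell^\star)}.$$
By the bounds above and Lemma A.1(4),
$$\chi\ge\frac{\gamma}{4K},\qquad\chi\ge\gamma(1-3K\hat s)-\epsilon.\tag{A.10}$$

Concavity of the logarithm and Lemma A.1(2) give $Y\ge\Delta\hat s/(2P)$. Also $Y(\tau_0)\le\Delta$, since $\ell^\star\ge e^{-\Delta}\log2$. The first bound in (A.10) thus yields
$$\hat s\le\min\big\{1,\ 2Pe^{-\gamma(\tau-\tau_0)/(4K)}\big\},\qquad\int_{\tau_0}^\tau\hat s\le\frac{4K}{\gamma}\big(1+\log(2P)\big).$$
Inserting this in the second bound gives
$$\log(Y/\Delta)\le-\gamma(\tau-\tau_0)+12K^2\big(1+\log(2P)\big)+\int_{\tau_0}^\tau\epsilon.$$
Finally, $F-\ell^\star\le2K\hat s$ by Lemma A.1(4), and $e^{-\rho}\le LK\hat s$ by the formula for the attention weights. Since $\hat s\le2PY/\Delta$, the claim follows. ∎

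Apply Lemma A.6 at $\tau_0=R$, and use $\rho\ge-2\tau$ for $\tau\le R$. Under (A.4), every descent path with tolerance at most $1/C$ then satisfies, throughout its domain,
$$\rho(W(\tau))\ge\gamma\tau-C\log P-\int_0^\tau\epsilon.\tag{A.11}$$

**Proof of Theorem 1.** Take $P=N$. For large $C$, condition (1) makes $\varepsilon$ small enough for Lemmas A.3, A.5 and A.6. Moreover,
$$S_t\ge\eta_0\sqrt t,\qquad\int_0^{S_t}\varepsilon\le\eta_0(1+\log t)\le1+\log t.$$
If $S_t\ge R$, then $F(W_t)\le\theta$, so all sample losses are at most $\log2$. Since $0<\mathcal L_T-\ell^\star\le F-\ell^\star$, Lemma A.6 proves (i).

The loss is strictly decreasing, so $W_t\ne0$ for $t\ge1$. By (A.11), $\rho_2(W_t)\ge\gamma_2S_t-B_t$, where $B_t=C\log(Nt)$. If $\gamma_2S_t>B_t$, then $\|W_t\|\le S_t$ bounds the normalized margin gap by $B_t/S_t$. Otherwise the gap is at most $4\le4B_t/(\gamma_2S_t)$. This proves (ii). ∎

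### A.2 Short preprocessing: proof of Theorem 2

Constants may now depend on $K,\mathcal B,e,\mu,\xi$, and $\lesssim$ hides such constants. It suffices to treat $0<\xi<(\kappa-1)/2$ and to prove (ii) with $2\xi$ in place of $\xi$.

Let $F_b$ be the average loss of the nontrivial base samples, counted with repetition. It is a family with $P=2/\mu$. Write $\rho_b,\gamma_b,\Omega_b$ for its associated quantities. Up to scaling, Muon is run on
$$F=F_b+\lambda\ell_e,\qquad\frac1N\le\lambda\le\frac1{\mu N}.$$
Along the interpolated path, put
$$J=(y-c)^\top Wq,\qquad\vartheta=\lambda\omega_e/\Omega_b.$$
Lemma A.3 is homogeneous in $F$, so
$$2\|\widehat M_t-\nabla F_b\|_*\le\varepsilon(\Omega_b+\lambda\omega_e)+8\lambda\omega_e.$$
By (A.3), the Muon path is a descent path for $F_b$ with tolerance $\varepsilon+9\vartheta$. The next lemma shows that it follows the base solution while $\vartheta$ is small.

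**Lemma A.7.** *There are constants $\epsilon_1>0$ and $C$ with the following property. If $\Delta\ge C$, $\varepsilon(0)\le\epsilon_1$ and $\vartheta\le\epsilon_1$ on $[0,\tau_*]$, then on this interval*
$$\rho_b\ge\gamma_b\tau/2-C,\qquad|J-\kappa\rho_b|\le\xi\rho_b+C.\tag{A.12}$$

*Proof.* For small $\epsilon_1$, (A.11) gives $\rho_b\ge(\gamma_b-10\epsilon_1)\tau-C'$. This proves the first bound.

For $\tau\ge C'/\epsilon_1$, the matrix $W(\tau)/\tau$ lies in the compact set
$$\{V:\ \|V\|\le1,\ \rho_b(V)\ge\gamma_b-11\epsilon_1\}.$$
As $\epsilon_1\downarrow0$, these sets decrease to the set of normalized hard margin solutions. On that set, $J/\rho_b=\kappa$ by (E2). Compactness and homogeneity give $|J/\rho_b-\kappa|\le\xi$ for small $\epsilon_1$. For $\tau<C'/\epsilon_1$, both $J$ and $\rho_b$ are bounded by a constant. ∎

#### Abandonment below the threshold

Consider a time at which (A.12) holds. Then $e^{-\rho_b}\lesssim1$, so the correct token of every base sample has attention $\gtrsim1$. A sample attaining $\rho_b$ has a wrong token with attention $\gtrsim e^{-\rho_b}$. For this sample,
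$$s\ge\sigma\ge c_1e^{-\rho_b}$$
with a constant $c_1>0$. Since $e^\ell-1\ge e^{-\Delta+\Delta s}$, we also have $1-e^{-\ell}\ge\frac12e^{-\Delta+\Delta s}$. Hence
$$\Omega_b\gtrsim\Delta e^{-\Delta}e^{-\rho_b}\exp\big(c_1\Delta e^{-\rho_b}\big).\tag{A.13}$$

For the exception, (E1) and (A.12) give
$$\omega_e\le\Delta(1-a_{e,y})\le\Delta L\big(e^{-J}+e^{-\rho_b}\big)\lesssim\Delta\big(e^{-(\kappa-\xi)\rho_b}+e^{-\rho_b}\big).\tag{A.14}$$
The terms $e^{-\rho_b}$ can be omitted if its context has only the tokens $c$ and $y$.

In general, (A.13) and (A.14) give $\vartheta\lesssim e^\Delta/N$. In the two token case, they give
$$\vartheta\lesssim\frac{e^\Delta}{N}\sup_{r>0}r^{\kappa-1-\xi}e^{-c_1\Delta r}\lesssim\frac{e^\Delta}{N\Delta^{\kappa-1-\xi}}.$$
The last expression is increasing for $\Delta\ge\kappa$. It is therefore at most $(\log N)^{-\xi}$ when
$$\kappa\le\Delta\le\log N+(\kappa-1-2\xi)\log\log N.$$

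Under either hypothesis for abandonment, with $C$ large, (A.12) thus implies $\vartheta\le\epsilon_1/2$. The bounds (A.12) hold trivially at time zero. By continuity and Lemma A.7, $\vartheta$ never reaches $\epsilon_1$, and (A.12) holds at all times.

It follows that $\rho_b\to\infty$ and $J\to\infty$, so $a_{e,y}\to1$. All base losses tend to $\ell^\star$, and $\ell_e\to\ell^\star+\Delta$. This proves both abandonment statements.

#### Convergence above the threshold

Suppose that the exception has two distinct tokens, $N$ is large, and
$$\Delta\ge\log N+(\kappa-1+2\xi)\log\log N.\tag{A.15}$$
By Theorem 1, we may assume $\Delta\lesssim\log N$.

*Step 1: the base is fitted and stays fitted.* Let $\theta=\mu(\log2)/2$, and let $R$ be as in Lemma A.5. While $\tau\le R$ and $F_b\ge\theta$, every nontrivial base sample has $\sigma\gtrsim1$, so (A.6) gives $\Omega_b\gtrsim\Delta$. Since $\omega_e\le\Delta$, we have $\vartheta\lesssim1/N$ at these times. By Lemma A.5, the first time $\tau_1$ with $F_b\le\theta$ is at most $R$.

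At that time,
$$F\le\theta+\lambda(\Delta+\log K)\le\mu\log2.$$
On the set $\{F\le\mu\log2\}$, all base losses are at most $\log2$. Lemma A.2(2) then applies to every nontrivial sample, including the exception, and gives
$$\|\nabla F\|_*\ge\frac{\gamma_2}{K}(\Omega_b+\lambda\omega_e).$$
For $\varepsilon(0)\le\gamma_2/(2K)$, the path stays in this set, and
$$-F'\gtrsim\Omega_b+\lambda\omega_e\qquad(\tau\ge\tau_1).\tag{A.16}$$

*Step 2: there are two possible limits.* By (A.16), each $\omega_n$ is integrable in time. Its logarithm is Lipschitz, so $\omega_n\to0$. Since $\omega_n\ge\Delta(1-e^{-\ell^\star})\sigma_n$, every $\sigma_n$ tends to zero. For base samples $s_n=\sigma_n$, so $F_b\to\ell^\star$. For the exception, continuity gives $a_{e,c}\to1$ or $a_{e,c}\to0$.

In the first case, $\mathcal L_T\to\ell^\star$. By (A.15), $\ell^\star<(\log2)/N$ for large $N$. Lemma A.6 therefore applies to the full dataset from some time on. Since $\int_0^\tau\varepsilon=o(\tau)$, the normalized margin tends to $\gamma_2$.

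*Step 3: the second limit is impossible.* Suppose that $a_{e,c}\to0$, so that $\ell_e\to\ell^\star+\Delta$. Use Lemma A.1(1), (A.16) and $|\ell_e'|\le4\omega_e$. For $\tau\ge\tau_1$, they give
$$\begin{aligned}F_b(\tau)&\ge F(\tau)-F(\infty)\gtrsim\lambda\int_\tau^\infty\omega_e\\&\gtrsim\lambda\big(\ell^\star+\Delta-\ell_e(\tau)\big)\ge\lambda\Delta a_{e,c}(\tau)\ge\lambda\omega_e(\tau).\end{aligned}\tag{A.17}$$

Put $Y=\log(F_b/\ell^\star)$. After $\tau_1$, base samples satisfy $H\le2\omega$. Lemma A.1(3) and Jensen's inequality then give $\Omega_b\ge F_bY/4$. With (A.17), this yields $\vartheta\lesssim1/Y$. Choose a constant $Y_0\ge1$ such that $Y\ge Y_0$ implies $\vartheta\le\epsilon_1$.

Since $\tau_1\le R$, Lemma A.1(2) gives $Y(\tau_1)\gtrsim\Delta$, which exceeds $Y_0$ for large $N$. Since $Y\to0$, there is a first time $\tau_2>\tau_1$ with $Y=Y_0$. We have shown that $\vartheta\le\epsilon_1$ on $[0,\tau_2]$, so Lemma A.7 applies there.

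At time $\tau_2$, Lemma A.1(2) gives $Y_0\le2\Delta Le^{-\rho_b}$, so $\rho_b\le\log\Delta+C$. By (A.12),
$$a_{e,c}\ge\frac1{1+Le^J}\gtrsim\Delta^{-(\kappa+\xi)}.$$
On the other hand, $F_b=e^{Y_0}\ell^\star\lesssim e^{-\Delta}$. Substituting both estimates in (A.17) gives
$$e^\Delta\lesssim N\Delta^{\kappa-1+\xi}\lesssim N(\log N)^{\kappa-1+\xi}.$$
This contradicts (A.15) for large $N$ and completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** Theorem 1 and $\Delta_T=2\eta_{1,0}\sqrt T+O(1)$ give the upper bounds. The increments of $\Delta_T$ are at most $\eta_{1,0}$. For large $N$, some $T$ therefore satisfies
$$\log N-C-\eta_{1,0}\le\Delta_T\le\log N-C.$$
For this $T$, Theorem 2(i) applies to Examples 1 and 2 with nearly equal base multiplicities. Both give $T^\star(N)\ge(1-o(1))\big(\log N/(2\eta_{1,0})\big)^2$. ∎

### A.3 Gradient descent: proof of Theorem 3

Here $\Delta>0$ is arbitrary, and constants may depend on $\Delta$, the data and the step size $\eta$. Under gradient descent the columns evolve independently. Fix a query $q$ and put $w=Wq$.

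Each nontrivial context with query $q$ contains $q$ and one other token $x$. By separability, all such contexts with the same $x$ have the same correct token. Put $\varsigma_x=1$ if that token is $x$, and $\varsigma_x=-1$ otherwise. The loss of this column has the form
$$\sum_x\psi_x(m_x),\qquad m_x=\varsigma_x(w_x-w_q),$$
where each $\psi_x''$ is bounded. The identity (A.2) holds for every $\Delta>0$, and $H$ is comparable to $s$ for fixed $\Delta$. Thus $f_x:=-\psi_x'(m_x)$ satisfies
$$e^{-|m_x|}/C\le f_x\le Ce^{-|m_x|}.$$
The updates are
$$w_x\leftarrow w_x+\eta\varsigma_xf_x,\qquad w_q\leftarrow w_q-\eta\sum_x\varsigma_xf_x.$$
In particular, $\varsigma_xw_x\ge0$ at all times.

For small $\eta$, the usual descent inequality makes the squared gradients summable. Hence every $f_x$ tends to zero. It follows that $|m_x|\to\infty$ with increments tending to zero, so each $m_x$ tends to $+\infty$ or to $-\infty$.

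Suppose that $m_x\to-\infty$. After negating $w$ and all signs if necessary, we may assume $\varsigma_x=1$. Eventually $\eta f_x\le1$ and $f_x\ge e^{w_x-w_q}/C$. Each step then decreases the positive quantity $e^{-w_x}$ by at least
$$\tfrac12\eta f_xe^{-w_x}\ge\frac{\eta}{2C}\,e^{-w_q}.$$
Therefore $\sum_te^{-w_q(t)}<\infty$.

Only tokens $z$ with $\varsigma_z=-1$ can increase $w_q$. For these tokens $w_z\le0$, so
$$f_z\le Ce^{w_z-w_q}\le Ce^{-w_q}.$$
The upward increments of $w_q$ are thus summable, and $w_q$ is bounded above. This contradicts $\sum_te^{-w_q(t)}<\infty$. Hence every $m_x$ tends to $+\infty$, and the loss tends to $\ell^\star$. ∎
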